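# Lower Bounds for Consistent Query Answering over Repair Histories of Knowledge and Action Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A Knowledge and Action Base (KAB) can handle inconsistency by repairing its ABox after each action, or by keeping one inconsistent ABox and using consistent query answering. The relationship between the two approaches was left open. We study the cost of maintaining the answers that hold however the successive repairs are chosen, for KABs whose actions only insert and delete given facts. If $N$ facts are updated one at a time under a DL-Lite$_\mathcal{A}$ TBox without positive inclusions, $O(N^2\log N)$ bits suffice, and this is optimal in the worst case. In contrast, we give two fixed TBoxes that need $2^{\Theta(N)}$ bits, even without deletions. One has a single positive inclusion, and the other has a single ternary disjointness assertion instead. For these TBoxes no polynomial-size ABox can replace the repairs, under any query semantics, and verification over such answers is 2ExpTime-complete in data complexity.

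## 1 Introduction

Knowledge and Action Bases [Bagheri Hariri et al., 2013] combine a Description Logic knowledge base with actions that change its ABox. Calvanese et al. [2013] proposed two ways to let a KAB continue after an action has caused an inconsistency. In the first, a repair service replaces the ABox by a consistent subset, for instance an arbitrary maximal one. In the second, the inconsistent ABox is kept and is queried through consistent query answering (CQA) [Lembo et al., 2010]. They showed that verification of run-bounded KABs remains in ExpTime under both approaches, and asked how the two are related. Calvanese et al. [2015] later reduced verification under repairs to verification of standard KABs. That reduction keeps the choice of a repair as branching in the transition system.

For a single action the relationship is exact: the consistent answers are those that hold whichever repair is chosen. One would like the same for whole executions, with one small ABox giving the answers that hold whichever repairs have been chosen so far. One would also like the ExpTime bound to cover properties of these answers.

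In this work we show how far these two improvements are possible. We consider *update KABs*, whose only action inserts and deletes given facts. They call no services and test no condition on the evolving data. The table summarizes the results. Here $N$ is the number of distinct facts being updated, and *blind reachability* asks for one sequence of actions that achieves a goal under all repairs.

| TBox | Bits, for single-fact updates | Verification | Blind reachability |
|---|---|---|---|
| DL-Lite$_\mathcal{A}$ without positive inclusions | $O(N^2\log N)$, tight for a fixed TBox | in ExpTime | in $\Sigma_2^p$ |
| $T_1$: DL-Lite$_\mathcal{A}$, one positive inclusion | $2^{\Theta(N)}$ | 2ExpTime-complete | ExpSpace-complete |
| $T_2$: functionality, one ternary disjointness | $2^{\Theta(N)}$ | 2ExpTime-complete | in ExpSpace |

So both improvements fail, unconditionally, already in DL-Lite$_\mathcal{A}$. Removing one assertion from $T_1$ or $T_2$ leads back to the first row. The bounds for $T_1$ use the fact that KAB actions store the consequences of what they copy. Those for $T_2$ do not.

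Keeping all results of a sequence of changes goes back to the flocks of Fagin et al. [1986], and insertion followed by repair is a form of semi-revision [Hansson, 1997]. Cadoli et al. [1999] and Liberatore [2023] study the size of revised knowledge bases when the inputs are arbitrary formulae. Lopatenko and Bertossi [2007] study CQA after a sequence of updates, with a single repair at the end. For general nondeterministic actions, sets of possible states are known to be large [Amir and Russell, 2003], and planning over them is ExpSpace- or 2ExpTime-complete, depending on what is observed [Haslum and Jonsson, 1999; Rintanen, 2004]. Those lower bounds use actions that inspect the state. Ours obtain the blow-up from repairing under a fixed TBox.

We borrow two ideas. The encoding of clauses under $T_1$ adapts the coNP-hardness proof of Bienvenu [2012]. The nested brackets used for $T_2$ adapt the composition for Disjoint Factors of Bodlaender et al. [2011]; see also [van Bevern et al., 2015]. These last two works give conditional lower bounds on kernel size. We add a way to address each leaf of the composition, which makes our bound unconditional.

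Complete proofs are given in the appendix.

## 2 Preliminaries

### 2.1 DL-Lite$_\mathcal{A}$ Knowledge Bases

We use the syntax of Calvanese et al. [2013]. A *basic concept* is a concept name, $\exists P$ or $\exists P^-$, where $P$ is a role name. A TBox consists of *positive inclusions* $C\sqsubseteq C'$ and *negative inclusions* $C\sqsubseteq\neg C'$ between basic concepts, and of *functionality assertions*. We call it *negative* if it has no positive inclusions. The TBox $T_2$ will also use a *ternary disjointness* $C\sqcap C'\sqcap C''\sqsubseteq\bot$. This is outside DL-Lite$_\mathcal{A}$, but is available in the Horn variants of DL-Lite [Artale et al., 2009].

An ABox is a finite set of facts, and distinct constants denote distinct individuals. For a $T$-consistent ABox $A$, let $\mathrm{cl}_T(A)$ be the set of facts entailed by $(T,A)$. If $T$ has no positive inclusions, then $\mathrm{cl}_T(A)=A$. A *conflict* is a minimal $T$-inconsistent set of facts. In DL-Lite$_\mathcal{A}$ a conflict has at most two elements [Calvanese et al., 2010].

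**Repairs and queries.** The set $\mathrm{rep}(A,T)$ of *b-repairs* consists of the maximal $T$-consistent subsets of $A$. The *consistent answers* to a union of conjunctive queries (UCQ) are the tuples that are certain answers over every b-repair. An ECQ combines the answers to UCQs by first-order operators over the active domain.

### 2.2 Knowledge and Action Bases

A KAB $\mathcal K=(T,A_0,\Gamma,\Pi)$ has a TBox, a consistent initial ABox, a set of actions, and rules that determine the legal parameters of each action. An action consists of effects $Q\rightsquigarrow E$. Executing action $\gamma$ with parameters $\sigma$ on $A$ gives the ABox $\mathrm{do}(T,A,\gamma\sigma)$, formed by instantiating each head $E$ with the answers to its query $Q$. A fact survives only if some effect copies it. Since effects use certain answers, copying every predicate produces $\mathrm{cl}_T(A)$. Heads may also call deterministic services, and then a state records the calls made so far and their results.

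When the result of an action is inconsistent:

- an *S-KAB* rejects the action;
- a *b-KAB* moves to an arbitrary b-repair;
- a *c-KAB* moves to the intersection of the b-repairs;
- an *it-KAB* keeps the result and uses consistent answers.

A KAB has *run bound* $b$ if each of its runs contains at most $b$ values.

**Verification formalism.** Properties are formulae

$$\Phi ::= Q\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists x.\Phi\mid\langle-\rangle\Phi\mid Z\mid\mu Z.\Phi,$$

where $Q$ is an ECQ. All complexity results refer to data complexity, where only $A_0$ varies.

## 3 History Semantics for KABs

We now combine the two approaches. Repairs take place after every action, and answers must hold under all of them.

**History transition system.** Let $\mathcal K$ be a KAB without service calls. The states of $\Upsilon^h_{\mathcal K}$ are nonempty sets $\mathbf A$ of consistent ABoxes, and the initial state is $\{A_0\}$. If $\gamma\sigma$ is legal in every member of $\mathbf A$, there is a transition

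$$\mathbf A\ \Rightarrow\ \bigcup_{A\in\mathbf A}\mathrm{rep}(\mathrm{do}(T,A,\gamma\sigma),T).$$

The answers to a UCQ in $\mathbf A$ are the tuples that are certain in every member. Quantifiers range over the individuals occurring in $\mathbf A$. Thus a state collects the ABoxes that the b-KAB may have reached after a given sequence of actions. After one action, the answers to UCQs are those of the it-KAB.

**Update KABs.** Fix a TBox $T$ and a finite alphabet of *dynamic* predicates that includes those of $T$. An *update* is a pair $(F^+,F^-)$ of disjoint finite sets of dynamic facts, to be inserted and deleted. It is a *unit* update if it mentions exactly one fact.

The initial ABox of an *update KAB* consists of a catalogue of named updates and a consistent set $B_0$ of dynamic facts. Unless stated otherwise, $B_0=\emptyset$. The catalogue is stored in separate *static* predicates. By reifying tuples we obtain conjunctive queries $\mathit{add}_R(p,\vec x)$ and $\mathit{del}_R(p,\vec x)$ over them, saying that update $p$ inserts or deletes $R(\vec x)$.

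The only rule is $\mathit{Upd}(p)\mapsto\mathit{apply}(p)$. This action copies the static facts and has, for each dynamic predicate $R$, the effects

$$[\mathit{add}_R(p,\vec x)]\rightsquigarrow R(\vec x),\qquad [\mathit{Upd}(p)\wedge R(\vec x)]\wedge\neg[\mathit{del}_R(p,\vec x)]\rightsquigarrow R(\vec x).$$

Update KABs call no services, so they are weakly acyclic and have a linear run bound.

A *history* is a sequence $w$ of updates $(F_t^+,F_t^-)$, $1\le t\le m$. A *run* of $w$ is a sequence $B_0,\dots,B_m$ with

$$B_t\in\mathrm{rep}\big((\mathrm{cl}_T(B_{t-1})\setminus F_t^-)\cup F_t^+,\ T\big).$$

Let $\mathrm{out}(w)$ be the set of final ABoxes of these runs. Up to static facts, this is the state of $\Upsilon^h_{\mathcal K}$ reached by $w$. A Boolean UCQ *holds after* $w$ if it is certain in every member of $\mathrm{out}(w)$.

**Example 3.1.** Let $T=\{C_1\sqsubseteq\neg C_2,\ C_2\sqsubseteq\neg C_3\}$, and let $w$ insert $f_i=C_i(o)$ for $i=1,2,3$, in this order. Then $\mathrm{out}(w)=\{\{f_1,f_3\},\{f_2\},\{f_3\}\}$. The c-KAB and the it-KAB both end in $\{f_3\}$. They report $f_3$, which does not hold after $w$. Keeping all three facts also fails: $f_1\vee f_2$ is then a consistent answer, but it does not hold after $w$. ∎

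**Trackers.** The example leaves open that a better choice of ABox, TBox or query semantics would succeed. The following notion covers all such choices. Let $U$ be a set of $N$ facts and $q$ a Boolean UCQ. A *tracker* for $(T,q,U)$ is a deterministic automaton that reads histories of unit updates over $U$ and accepts those after which $q$ holds. It *uses $s$ bits* if it has at most $2^s$ states. We place no limit on the cost of computing its transitions.

For fixed $T$, the runs over $U$ involve $O(N)$ facts. Storing $\mathrm{out}(w)$ therefore gives a tracker with $2^{O(N)}$ bits.

## 4 Update KABs with Negative TBoxes

Under a negative TBox, only polynomially many updates of a history matter.

**Theorem 4.1.** *Let $T$ be a negative DL-Lite$_\mathcal{A}$ TBox, and let $w$ be a history that mentions $N$ facts. One can select in polynomial time at most $(N+1)N^2$ positions of $w$ such that $\mathrm{out}(w')=\mathrm{out}(w)$ for every subsequence $w'$ containing them. If all updates are unit updates, $2N^2$ positions suffice.*

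The reason is that a fact whose last update is an insertion can be missing at the end only if a conflicting fact is present at or after that insertion. One such witness per fact is enough, and it can be moved close to the last update of some fact.

The proof needs only that conflicts have at most two elements and that updates do not store consequences. It therefore also applies to all DL-Lite$_\mathcal{A}$ TBoxes when facts are added and deleted directly, as in [Calvanese et al., 2015], and to databases with functional dependencies.

The set $\mathrm{out}(wv)$ depends only on $\mathrm{out}(w)$ and $v$. So a tracker can store a history and shorten it after each update. This is optimal up to a constant factor.

**Theorem 4.2.** *For every negative DL-Lite$_\mathcal{A}$ TBox, Boolean UCQ and set of $N$ facts, there is a tracker with $O(N^2\log N)$ bits. There are a fixed negative TBox $T_0$ and a fixed conjunctive query $q_0$ for which suitable sets of $N$ facts need $\Omega(N^2\log N)$ bits, even on histories without deletions.*

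## 5 Update KABs Beyond Negative TBoxes

Consider the query $q_*=\exists x.\,J(x)\wedge D(x)$ and the TBoxes

$$T_1=\{\exists P_0^-\sqsubseteq\neg\exists P_1^-,\ \ H\sqsubseteq\neg\exists P_0,\ \ H\sqsubseteq\neg\exists P_1,\ \ H\sqsubseteq J\},$$

$$T_2=\{(\mathsf{funct}\ P_0),\ \ (\mathsf{funct}\ P_1),\ \ J\sqcap\exists P_0^-\sqcap\exists P_1^-\sqsubseteq\bot\}.$$

Each becomes a negative DL-Lite$_\mathcal{A}$ TBox when its last assertion is removed.

### 5.1 Storing a Table in the Repairs

Under either TBox, repeated insertions of $O(n)$ facts can write a table of $2^n$ bits, and $q_*$ can read any entry.

**Lemma 5.1.** *Let $T\in\{T_1,T_2\}$ and $n\ge1$. There are a set $U_n$ of $O(n)$ facts and histories $w_X$ and $v_x$ of unit insertions over $U_n$, for $X\subseteq\{0,1\}^n$ and $x\in\{0,1\}^n$, such that*

$$q_*\text{ holds after }w_Xv_x\iff x\notin X.$$

*The history $w_X$ inserts no $D$-facts, and $v_x$ inserts only $D$-facts. Both $U_n$ and $v_x$ are computable in time polynomial in $n$. The history $w_X$ can be generated in polynomial space with an oracle for $X$.*

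Under $T_1$, keeping $H(c)$ even once leaves the permanent trace $J(c)$. A run can avoid this only by holding, at the right moment, a fact that satisfies the clause $c$. Under $T_2$, removing $J(a)$ takes two facts, and one of them must be held until the other arrives. The removals then compete for time, and the probe $v_x$ leaves free only the place where entry $x$ was written.

**Theorem 5.2.** *Let $T\in\{T_1,T_2\}$.*

1. *Every tracker for $(T,q_*,U_n)$ needs at least $2^n$ bits, even on histories without deletions. Hence the worst case over sets of $N$ facts is $2^{\Theta(N)}$ bits.*
2. *Suppose that a deterministic automaton with $s$ bits accepts only histories after which $q_*$ holds. Then for some $X$, the query holds after at least $2^{n-1}$ of the histories $w_Xv_x$, and the automaton accepts at most $s+1$ of them.*

By the second item, a sound approximation of polynomial size misses almost all of these answers. The same bounds hold if $H\sqsubseteq J$ is replaced by the effect $H(x)\rightsquigarrow J(x)$, since the histories $w_Xv_x$ then have the same runs and answers. So Theorem 4.1 also fails once a single effect of this kind is added.

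### 5.2 From Repair KABs to Inconsistency-Tolerant KABs

Let $\mathcal K'$ be an S-, c- or it-KAB, with any TBox, auxiliary predicates and service calls. We say that $\mathcal K'$ *emulates* $(T,q,U)$ if, for some fixed interpretation of its services, a set of its reachable states is the state set of a tracker for $(T,q,U)$. This allows any number of steps per update, and any way of reading the answer from a state.

**Corollary 5.3.** *Let $T\in\{T_1,T_2\}$, and fix a bound on the arity of services. If a KAB of size $M$ and run bound $b$ emulates $(T,q_*,U_n)$, then $M+b\ge2^{\Omega(n)}$. In particular, no weakly acyclic KAB with fixed TBox, actions and rules can do so for all $n$ from initial ABoxes of size polynomial in $n$.*

The b-KAB being emulated has fixed actions, no service calls, and run bound $O(n)$.

## 6 Verification Under History Semantics

Calvanese et al. [2013] express robust reachability of a goal $q$ by the formula $\mu Z.(q\vee\langle-\rangle[-]Z)$ over the b-KAB, where the box ranges over repairs. This formula lets each action depend on the earlier repairs. If the sequence of actions must be fixed in advance, with $q$ true at the end of all its runs, we obtain *blind reachability*:

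$$\Upsilon^h_{\mathcal K}\models\mu Z.(q\vee\langle-\rangle Z).$$

We call such a sequence a *plan*. For negative TBoxes the ExpTime bound does extend to history semantics.

**Theorem 6.1.** *For update KABs over a fixed negative DL-Lite$_\mathcal{A}$ TBox, verification under history semantics is in ExpTime, and blind reachability of a Boolean UCQ is in $\Sigma_2^p$.*

With one more assertion, update KABs become as hard as arbitrary KABs without service calls.

**Theorem 6.2.** *For KABs without service calls, over a DL-Lite$_\mathcal{A}$ TBox or $T_2$, verification under history semantics is in 2ExpTime. There is a fixed formula for which it is 2ExpTime-hard for update KABs over $T_1$, and also for update KABs over $T_2$.*

The formula makes the KAB simulate an alternating machine whose tape is kept in two tables from Lemma 5.1. By the time hierarchy theorem, no ExpTime procedure exists.

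**Theorem 6.3.** *For the same KABs without service calls, blind reachability of a Boolean UCQ is in ExpSpace. It is ExpSpace-hard for the goal $\exists x.J(x)$ and update KABs over $T_1$ whose updates delete nothing. Among the latter are KABs of size polynomial in $n$ whose shortest plan has length at least $2^{2^n}$.*

## 7 Conclusion

We have compared the two approaches to inconsistency in KABs by asking whether one small state can stand for all repair histories. For unconditional updates under negative DL-Lite$_\mathcal{A}$ TBoxes it can. One positive inclusion or one ternary disjointness can force exponential memory, and raise the cost of verification by an exponential. Our lower bounds concern specific TBoxes. A classification of all TBoxes by the memory they need remains open, as does the exact complexity of blind reachability for update KABs over $T_2$.

## A Runs and Schedules

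In this appendix $T$ has no positive inclusions, but may contain ternary disjointness. Let $w$ be a history of length $m\ge1$.

For a fact $f$ mentioned in $w$, let $\ell(f)$ be the last position that mentions it. Call $f$ *live* if that position inserts it. A *stay* of a fact $g$ is an interval $[s,e]$ of positions such that $s$ inserts $g$ and no position in $(s,e]$ deletes $g$.

For a set $S$ of stays, let $S_t$ be the set of facts with a stay containing $t$. We call $S$ a *schedule* if every $S_t$ is consistent. A schedule *kills* a live fact $f$ if $S_t\cup\{f\}$ is inconsistent for some $t\ge\ell(f)$.

**Lemma A.1.**

1. *For each run of $w$ there is a schedule with $S_t=B_t$ for all $t$. It kills every live fact outside $B_m$.*
2. *For each schedule $S$ there is a run with $S_t\subseteq B_t$ for all $t$. Every fact in its $B_m$ is live and is not killed by $S$.*

*Proof.* (1) Take the maximal intervals during which each fact is present. Let $f\notin B_m$ be live, and let $t\ge\ell(f)$ be least with $f\notin B_t$. Then $f$ belongs to the ABox repaired at step $t$. By maximality, $B_t\cup\{f\}$ is inconsistent.

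(2) Put $S_0=\emptyset$. We have $S_t\subseteq(S_{t-1}\setminus F_t^-)\cup F_t^+$. Inductively, $S_t$ is a consistent subset of the ABox repaired at step $t$, and we extend it to a repair $B_t$. A killed fact $f$ is absent at some $t\ge\ell(f)$ and is not inserted later. A fact that is not live is also absent at the end. ∎

We use two consequences.

- $A\in\mathrm{out}(w)$ iff some schedule satisfies $A\subseteq S_m$ and kills all live facts outside $A$. We call it a *witness* for $A$.
- A set of live facts is disjoint from some member of $\mathrm{out}(w)$ iff some schedule kills all of them.

## B Negative TBoxes

### B.1 Proof of Theorem 4.1

Empty updates change nothing, so assume that there are none and that $m\ge1$. Let $\kappa=1$ if all updates are unit updates, and $\kappa=N$ otherwise. Call the positions $\ell(f)$ *landmarks*. For each landmark $\ell$ and each fact $g$, select, as far as they exist:

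- the last position $\le\ell$ that mentions $g$;
- the first $\kappa$ positions $>\ell$ that insert $g$.

This gives at most $(1+\kappa)N^2$ positions. They include all landmarks, and in particular $m$.

A stay $[p,\ell]$ of $g$ is *anchored* if $\ell$ is a landmark and $p$ is the last position $\le\ell$ mentioning $g$. A stay is *normal* if it is anchored, or is a point $[s,s]$ with $s$ selected.

**Claim.** Every $A\in\mathrm{out}(w)$ has a witness consisting of normal stays.

Start from any witness, and keep only the following parts of its stays.

- For $f\in A$, keep the anchored stay $[\ell(f),m]$ of $f$.
- Let $f\notin A$ be live. If $\{f\}$ is inconsistent, every schedule kills $f$. Otherwise, since conflicts have at most two elements, some $g$ in conflict with $f$ has a stay $[s,e]$ with $e\ge\ell(f)$. If $s\le\ell(f)$, keep the anchored stay of $g$ that ends at $\ell(f)$. It exists and lies in $[s,e]$, because $g$ is not deleted in $(s,e]$. If $s>\ell(f)$, keep the point $[s,s]$.

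The result is a witness with at most $N$ stays, each anchored or a point.

We now move the points that are not normal, one at a time. Let $[s,s]$ be such a stay of $g$, kept in order to kill $f$. Let $\ell$ be the greatest landmark below $s$, so that $\ell\ge\ell(f)$. As $s$ is not selected, there are $\kappa$ selected insertions of $g$ in $(\ell,s)$. One of them, say $s'$, carries no point stay of a different fact. For unit updates this is automatic, and otherwise it holds because there are at most $N-1$ other stays.

Replace $[s,s]$ by $[s',s']$, which still kills $f$. An anchored stay containing $s'$ ends at a landmark greater than $\ell$, so it also contains $s$. Its fact is therefore not in conflict with $g$. Hence we still have a witness, and the claim follows.

Let $w'$ be a subsequence containing the selected positions, and keep the original numbering. It has the same landmarks, live facts, selected positions and normal stays as $w$. Since conflicts have at most two elements, whether a set of normal stays is a witness for $A$ depends only on its facts and on the order of its endpoints and the landmarks. So $w$ and $w'$ have the same normal witnesses. Applying the claim to both gives $\mathrm{out}(w)=\mathrm{out}(w')$. ∎

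### B.2 Proof of Theorem 4.2

For the upper bound, store at most $2N^2$ unit updates, each one of $2N$ possibilities.

For the lower bound, let $q_0=\exists x,y.\,E(x,y)\wedge D(x)$. Let $T_0$ state that:

- $\exists G^-$, $\exists K^-$ and $\exists W^-$ are pairwise disjoint;
- $L$ is disjoint from $\exists K$;
- $\exists E^-$ is disjoint from each of $\exists G$, $\exists W$, $L$ and $\exists K^-$.

Take distinct individuals $o$ and $a_j,b_j,c_j,d_j,e_j$ for $1\le j\le k$. Write $g_j=G(a_j,o)$ and $h_j=K(b_j,o)$. Given permutations $\pi_1,\dots,\pi_k$ of $\{1,\dots,k\}$, insert the following facts one at a time.

- *Prologue:* $E(a_j,a_j)$, $L(b_j)$ and $W(c_j,o)$, for all $j$.
- *Round $i$, for $i=1,\dots,k$:*
$$E(c_i,c_i),\ h_1,\ g_{\pi_i(1)},\ \dots,\ h_k,\ g_{\pi_i(k)},\ E(e_i,o),\ W(d_i,o).$$
- *Epilogue:* $E(d_j,d_j)$ and $E(b_j,b_j)$, for all $j$.

The *probe* $(i,j,l)$ then inserts $D$ on $a_j$, $c_i$, $d_i$, $e_i$, and all $b_{l'}$ with $l'\ne l$. The $D$-facts belong to no conflict. So $q_0$ fails in some final ABox iff some schedule kills every $E$-fact whose first argument is one of these individuals. Such a schedule must meet the following conditions.

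1. To kill $E(c_i,c_i)$, the fact $W(c_i,o)$ stays from the prologue to the first position of round $i$.
2. To kill $E(d_i,d_i)$, the fact $W(d_i,o)$ stays from the last position of round $i$ into the epilogue. With (1), this confines all stays of $G$- and $K$-facts to round $i$.
3. To kill $E(b_{l'},b_{l'})$, the fact $L(b_{l'})$ stays through all rounds. So $h_{l'}$ has no stay for $l'\ne l$.
4. To kill $E(e_i,o)$, the fact $h_l$ therefore stays from its insertion in round $i$ to that of $E(e_i,o)$.
5. To kill $E(a_j,a_j)$, the fact $g_j$ has a stay, which starts at its insertion in round $i$.

Since $g_j$ and $h_l$ conflict, $g_j$ must precede $h_l$ in round $i$. Conversely, if it does, the listed stays form a suitable schedule, with a point stay for $g_j$.

Thus the probe reveals whether $\pi_i^{-1}(j)<l$, and the probes together determine all the permutations. A tracker needs $(k!)^k$ states, while only $15k$ facts are used. ∎

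## C Beyond Negative TBoxes

### C.1 Commands over $T_1$

Fix a set of Boolean variables and a set of clauses, where a clause is a set of literals $(z=\beta)$. We require both unit clauses of every variable to be present. Variables and clauses serve as distinct individuals.

The *literal facts* are the facts $P_\beta(c,z)$ with $(z=\beta)\in c$. The conflicts are the pairs $\{P_0(c,z),P_1(c',z)\}$ and $\{H(c),P_\beta(c,z)\}$. For a partial valuation $\nu$, let $L_\nu$ be the consistent set of literal facts $P_\beta(c,z)$ with $\nu(z)=\beta$.

A *command* is a pair $(Y,C)$ of a set of variables and a set of clauses. It transforms a set $V$ of partial valuations into the set of all $\nu'$ that:

- agree with some $\nu\in V$ outside $Y$;
- are defined on all of $Y$;
- make a literal of each clause in $C$ true.

We implement it by inserting all literal facts of the variables in $Y$, and $H(c)$ for all $c\in C$. This may be one update, or a sequence of unit updates with the $H$-facts last. Call an ABox *clean* if it contains no $H$- or $J$-fact.

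**Lemma C.1.** *Let $B_0=L_{\nu_0}$. Let $w$ implement a sequence of commands that transforms $\{\nu_0\}$ into $V$. Then:*

1. *$L_\nu\in\mathrm{out}(w)$ for every $\nu\in V$;*
2. *every clean member of $\mathrm{out}(w)$ is contained in $L_\nu$ for some $\nu\in V$.*

*Proof.* Both statements hold for the empty sequence. Consider one more command $(Y,C)$.

(1) Let $\nu'$ arise from $\nu$, and start in $L_\nu$. At each step choose a repair containing all available facts of $L_{\nu'}$. Once the literal facts have been inserted, the repair includes $L_{\nu'}$.

Any other available literal fact gives a variable $z\in Y$ the value opposite to $\nu'(z)$. It conflicts with the fact of the unit clause $\{z=\nu'(z)\}$. Each $H(c)$ with $c\in C$ conflicts with the fact of a true literal of $c$. So no $H$-fact is ever kept, and the run ends in $L_{\nu'}$.

(2) If a repair keeps $H(c)$, all later ABoxes contain $J(c)$. Hence a run that ends clean is clean throughout. Let $A$ and $A'$ be its ABoxes before and after the command. By induction $A\subseteq L_\nu$ for some $\nu$ in the previous set of valuations.

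Let $\nu'$ equal $\nu$ outside $Y$. For $z\in Y$, all literal facts of $z$ in $A'$ have the same value, by consistency. Let $\nu'(z)$ be this value, or any value if there are no such facts. Then $A'\subseteq L_{\nu'}$.

Each $H(c)$ with $c\in C$ was rejected. By maximality, the repair at that step contained a literal fact of $c$. That repair is $A'$, because a rejected unit insertion leaves a clean ABox unchanged. So $\nu'$ satisfies $C$. ∎

### C.2 Proof of Lemma 5.1

**The TBox $T_1$.** Use the variables $z_1,\dots,z_n,y_0,\dots,y_n$, their unit clauses, and the $2n$ clauses

$$c_{i,\beta}=\{y_i=0,\ y_{i-1}=1,\ z_i=1-\beta\}.$$

Let $U_n$ consist of the literal facts, and of $H(c)$ and $D(c)$ for every clause $c$. For $a\in\{0,1\}^n$ put

$$C_a=\big\{\{y_0=0\},\ \{y_n=1\},\ c_{1,a_1},\dots,c_{n,a_n}\big\}.$$

If $\vec z=a$, these clauses propagate $y_n=1$ down to $y_0=1$ and cannot be satisfied. If $\vec z\ne a$, they are satisfied by setting $y_i=1$ iff $\vec z$ and $a$ differ within the first $i$ places.

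The history $w_X$ first implements, by unit updates, the command $(\{z_1,\dots,z_n\},\emptyset)$ and then the commands $(\{y_0,\dots,y_n\},C_a)$ for all $a\notin X$. From the empty valuation, these produce a set $V$ whose projection on $\vec z$ is $X$. Finally, $w_X$ inserts $H(c)$ for the $2n$ unit clauses of $z_1,\dots,z_n$. The history $v_x$ inserts $D(c)$ for all clauses except the $n$ clauses $\{z_i=1-x_i\}$.

Suppose $x\in X$. By Lemma C.1, some run reaches $L_\nu$ with $\nu(\vec z)=x$ after the commands. Keeping $L_\nu$, it accepts exactly the final $H$-facts of the clauses $\{z_i=1-x_i\}$. These clauses receive no $D$-fact, so $q_*$ fails at the end.

Conversely, suppose $q_*$ fails at the end of a run. Then the run never kept $H(c)$ for a clause $c$ that receives a $D$-fact. So its ABox after the commands is clean, and lies in $L_\nu$ for some $\nu\in V$. No literal fact is inserted later. Rejecting $H(\{z_i=x_i\})$ therefore requires $\nu(z_i)=x_i$. Thus $x=\nu(\vec z)\in X$.

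**The TBox $T_2$.** Use an individual $o$ and $2n+1$ further individuals, called *jobs*: $\star$, and $(i,\beta)$ for $1\le i\le n$ and $\beta\in\{0,1\}$. Let $U_n$ consist of $J(a)$, $D(a)$, $P_0(o,a)$ and $P_1(o,a)$ for every job $a$.

For binary strings $y$ of length at most $n$, define words $W_y$ of brackets labelled by jobs. If $|y|=n$, then $W_y$ is $[_\star\ ]_\star$ when $y\in X$, and is empty otherwise. If $|y|=i-1<n$, then

$$W_y=[_{(i,0)}\ W_{y0}\ ]_{(i,0)}\ \ [_{(i,1)}\ W_{y1}\ ]_{(i,1)}.$$

The history $w_X$ inserts all facts $J(a)$, and then follows $W_\varepsilon$. It replaces the successive brackets of each job $a$ by insertions of $P_\beta(o,a)$, with $\beta$ running through

$$0,1,\ 1,0,\ 0,1,\ 1,0,\ \dots$$

Brackets of one job are never nested. Hence two successive brackets of a job insert different facts iff they form a matching pair.

The history $v_x$ inserts $D(a)$ for the *due* jobs, namely $\star$ and all $(i,1-x_i)$. By Lemma A.1, $q_*$ fails in some final ABox iff some schedule kills $J(a)$ for all due $a$.

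*Claim 1. Such a schedule exists iff one can choose a matching pair for each due job so that the intervals they span are pairwise disjoint.*

Given such pairs, consider one that spans $[s,t]$. Give the opening fact the stay $[s,t]$ and the closing fact the stay $[t,t]$. At each position only role facts of a single job are present, so this is a schedule. It kills $J(a)$ at the closing bracket of $a$.

Conversely, take a suitable schedule. For each due $a$, both $P_0(o,a)$ and $P_1(o,a)$ are present at some position $t_a$. Let $s_a$ be the earlier start of the two stays, and put $I_a=[s_a,t_a]$. One of the two facts is present throughout $I_a$. The interval contains insertions of both facts, so it contains a matching pair of $a$.

Suppose that $I_a$ and $I_b$ meet, with $a\ne b$ and $t_a\le t_b$. Then $t_a\in I_b$. At $t_a$, both role facts of $a$ and one of $b$ are present, which violates functionality. This proves Claim 1.

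*Claim 2. Disjoint pairs can be chosen iff $x\in X$.*

A pair of $(i,1-x_i)$ is the pair placed around some $W_{y_i}$, where $y_i$ has length $i$ and ends in $1-x_i$. A pair of $\star$ is a word $W_y$ with $y\in X$. The chosen pairs are disjoint iff no $y_i$ is a prefix of a later string in the list $y_1,\dots,y_n,y$.

Assume this holds, and suppose inductively that $y_i,\dots,y_n,y$ all start with $x_1\cdots x_{i-1}$. Then $y_i=x_1\cdots x_{i-1}(1-x_i)$, so all later strings continue with $x_i$. Hence $y=x$ and $x\in X$. Conversely, if $x\in X$, these strings $y_i$ together with $y=x$ give disjoint pairs. This proves Claim 2.

For both TBoxes, $U_n$ and $v_x$ are clearly computable in polynomial time. The history $w_X$ is generated by traversing $\{0,1\}^n$ and asking for membership in $X$. For $T_2$ one also keeps a counter modulo 4 for each job. ∎

### C.3 Proof of Theorem 5.2

(1) If $X\ne X'$, a history $v_x$ with $x$ in their symmetric difference distinguishes $w_X$ from $w_{X'}$. So a tracker has at least $2^{2^n}$ states. The upper bound was noted in Section 3.

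(2) For a state $r$, let $Y_r$ be the set of $x$ such that $v_x$ is accepted from $r$. If $w_X$ leads to $r$, the hypothesis gives $Y_r\cap X=\emptyset$.

Choose $X$ uniformly at random. The probability that $X$ avoids some $Y_r$ of size at least $s+2$ is at most $2^s\cdot2^{-s-2}=1/4$. The probability that $|X|\le2^{n-1}$ is at least $1/2$. So some $X$ with $|X|\le2^{n-1}$ leads to a state $r$ with $|Y_r|\le s+1$. ∎

### C.4 Proof of Corollary 5.3

Let $r\ge2$ bound the arity of the services, and fix their interpretation. Every value in a reachable state is a constant of the KAB or the result of a recorded call. List the at most $b$ results in order of first appearance. Each is determined by a service name and at most $r$ arguments, which are constants or earlier results.

Given this list, the ABox and the set of recorded calls are subsets of a set of size $O(M(M+b)^r)$. The interpretation determines the results of these calls. So a state is described by $(M+b)^{O(r)}$ bits, and Theorem 5.2 gives $(M+b)^{O(r)}\ge2^n$.

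For a fixed weakly acyclic specification, the nesting depth of calls is bounded by the number of special edges on a path of the dependency graph. This is a constant, so $b$ is polynomial in $|A_0|$, as in [Fagin et al., 2005]. ∎

## D Verification Under History Semantics

A fixed formula can be checked on an explicitly given $\Upsilon^h_{\mathcal K}$ in time polynomial in its size, by the usual iteration of fixpoints.

### D.1 Proof of Theorem 6.1

Regard $B_0$ as a first update, which we always retain. By Theorem 4.1, every reachable state is reached by a history of polynomial length. So there are exponentially many states. Each has exponential size, and its successors are computable in exponential time. This gives the ExpTime bound.

If a plan exists, then one of polynomial length exists. We guess it and check that no run ends in an ABox falsifying the goal. A run can be verified in polynomial time, so this check is in coNP. ∎

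### D.2 Proof of Theorem 6.2

Without service calls there are exponentially many ABoxes, and hence doubly exponentially many states. This gives the upper bound.

For hardness, let $T\in\{T_1,T_2\}$. We use that alternating exponential space equals 2ExpTime [Chandra et al., 1981].

**Programs.** A *program* has Boolean variables and a graph of locations, each existential or universal. An edge carries:

- a guard, which is a conjunction of literals over the variables, possibly with $q_*$ or $\neg q_*$;
- an assignment of constants to some variables;
- an update.

A configuration consists of a location, a valuation and the set $\mathrm{out}(w)$, where $w$ is the history performed so far. The guard $q_*$ is true if $q_*$ holds after $w$. Acceptance is defined inductively. An existential configuration accepts if some enabled edge leads to an accepting configuration, and a universal one accepts if all enabled edges do.

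**Two tables.** Take two copies of $U_n$ on disjoint sets of individuals. Conflicts and consequences do not cross the copies, so $\mathrm{out}(w)$ is the product of its two projections. An update to one copy only applies $\mathrm{cl}_T$ to the other. This changes neither its answers nor the result of its next update.

To *write* $X$ into a copy, the program deletes the facts of that copy and all $J$-facts on its individuals, and then performs $w_X$. To *read* entry $x$, it performs $v_x$, tests $q_*$, and deletes the $D$-facts. The other copy has no $D$-facts at that moment, so by Lemma 5.1 the test reveals whether $x\in X$. Reading leaves the table intact, because $D$ does not occur in $T$.

Consider an alternating machine with exponential space, and an input for it. Encode its configurations as strings of $2^n$ bits, with $n$ polynomial in the input. Assume that accepting configurations are universal and have no successors.

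The program writes the initial configuration into one table. It then repeatedly scans the current table, chooses an applicable transition existentially or universally, and writes the successor into the other table. Each bit of the successor is computable in polynomial space by reading the current table. By Lemma 5.1, all this needs only polynomial workspace besides the tables. Keeping the workspace in variables and the head positions in locations gives a program of polynomial size, which accepts iff the machine does.

**The update KAB.** We use further dynamic predicates $\mathit{On}$, $\mathit{Edge}$, $\mathit{Needs}$, $\mathit{Pos}$ and $\mathit{Neg}$, none of which occurs in $T$. There are individuals for all locations, literals and edges, and two constants $\mathit{univ}$ and $\mathit{start}$.

The catalogue has one entry for each edge $e$. Besides the update of $e$, this entry:

- inserts $\mathit{On}(e)$ and deletes $\mathit{On}$ from all other entries;
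- inserts $\mathit{On}$ on the target of $e$ and deletes it from all other locations;
- inserts $\mathit{On}$ on the assigned literals and deletes it from their opposites;
- inserts $\mathit{On}(\mathit{univ})$ if the target is universal, and deletes it otherwise.

A further entry $\mathit{start}$ sets the initial location and valuation in the same way. For each edge $e$ it also inserts $\mathit{Edge}(e)$, and $\mathit{Needs}(e,c)$ for $c$ the source of $e$ or a literal of its guard. It inserts $\mathit{Pos}(e)$ if the guard contains $q_*$, and $\mathit{Neg}(e)$ if it contains $\neg q_*$. Define

$$\mathit{En}(e)=\mathit{Edge}(e)\wedge\forall c.(\mathit{Needs}(e,c)\to\mathit{On}(c))\wedge(\mathit{Pos}(e)\to[q_*])\wedge(\mathit{Neg}(e)\to\neg[q_*]),$$

$$\Psi=\mu Z.\ \big(\neg\mathit{On}(\mathit{univ})\wedge\exists e.(\mathit{En}(e)\wedge\langle-\rangle(\mathit{On}(e)\wedge Z))\big)\ \vee\ \big(\mathit{On}(\mathit{univ})\wedge\forall e.(\mathit{En}(e)\to\langle-\rangle(\mathit{On}(e)\wedge Z))\big).$$

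The new facts belong to no conflict, so all members of a state agree on them. In a state that encodes a configuration, $\mathit{En}(e)$ says that $e$ is enabled. The only successor satisfying $\mathit{On}(e)$ is the one produced by the entry of $e$, and it encodes the next configuration. So $\Psi$ restates the definition of acceptance. The fixed formula $\langle-\rangle(\mathit{On}(\mathit{start})\wedge\Psi)$ therefore holds iff the program accepts. ∎

### D.3 Proof of Theorem 6.3

States of $\Upsilon^h_{\mathcal K}$ have exponential size. Guessing a path and applying Savitch's theorem gives the upper bound.

For hardness we use the construction of Meyer and Stockmeyer [1972]. Given a deterministic machine with space $2^n$ and an input, a nondeterministic automaton accepts exactly the words that do not encode an accepting computation. It guesses an error, which is a wrong format, a wrong first or last configuration, or a cell that does not follow from the previous configuration.

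This needs only a few symbols and counters of $O(n)$ bits. So the states are strings in $\{0,1\}^k$ with $k$ polynomial, and the transition relations $\delta_a$ and the accepting set $\mathit{Acc}$ have polynomial-size circuits. Adding a rejecting sink makes every $\delta_a$ total. Let $s_0$ be the initial state, and let $R(u)\ne\emptyset$ be the set of states reached on the word $u$. The machine accepts iff the automaton rejects some word.

Take two blocks $\vec s,\vec s\,'$ of $k$ variables and a variable $e$. The commands are as follows.

| Command | Reassigns | Requires |
|---|---|---|
| $\mathit{step}_a$ | $\vec s\,'$ | $e=1$ or $\delta_a(\vec s,\vec s\,')$ |
| $\mathit{commit}$ | $\vec s$ | $e=1$ or $\vec s=\vec s\,'$ |
| $\mathit{stop}$ | $e$ | $\vec s\in\mathit{Acc}$ |

Each requirement is written as clauses, using one private variable per gate. These variables are reassigned by the same command. The catalogue implements each command as one update, which deletes nothing. Let $B_0=L_{\nu_0}$, where $\nu_0$ sets $\vec s=\vec s\,'=s_0$ and $e=0$.

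The goal $\exists x.J(x)$ holds iff no final ABox is clean. By Lemma C.1, a sequence of commands is thus a plan iff it transforms $\{\nu_0\}$ into the empty set.

Consider any sequence of commands, and let $V$ be the current set of valuations. Before the first $\mathit{stop}$, all of them have $e=0$, and the projections of $V$ on $\vec s$ and $\vec s\,'$ are $R(u)$ and $R(u')$ for some words $u,u'$. Indeed, by totality $\mathit{step}_a$ changes $(u,u')$ to $(u,ua)$, and $\mathit{commit}$ changes it to $(u',u')$. In particular $V\ne\emptyset$, and $|u|$ is at most the number of commands executed.

The first $\mathit{stop}$ empties $V$ iff $u$ is rejected. Otherwise it leaves a valuation with $e=1$ and $\vec s\in\mathit{Acc}$. Up to gate variables, this valuation survives all later commands. So every plan yields a rejected word no longer than the plan.

Conversely, a rejected word $a_1\cdots a_p$ gives the plan

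$$\mathit{step}_{a_1},\ \mathit{commit},\ \dots,\ \mathit{step}_{a_p},\ \mathit{commit},\ \mathit{stop}.$$

This proves hardness. For the bound on length, take a machine that counts through all strings of $2^n$ bits and then accepts. The encoding of its computation has length at least $2^{2^n}$, and hence so does every plan. ∎
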